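# Broadcast Channel Coding Beyond Value Queries: Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a broadcast channel code can be optimized in polynomial time when the transition table of the channel is given. Fawzi and Fermé considered the case where the second receiver has as many messages as outputs. They showed that the best ratio reachable with value queries is about $m_1^{-1/2}$, where $m_1$ is the number of outputs of the first receiver. We show that access to the table changes the exponent. We give a randomized $\Omega(m_1^{-1/3})$-approximation for this case, and we prove that the exponent $1/3$ is optimal under the randomized Almost-Exponential Time Hypothesis.

For arbitrary numbers of messages and output alphabets of size at most $m$, the same hypothesis rules out the ratio $m^{-1/2}\log^{25}m$. Our algorithm matches this bound up to polylogarithmic factors when the two outputs are independent given the input, and also when the optimal success probability is bounded below by a constant. On all channels it achieves $\Omega(m^{-3/5})$. The hard channels have size quasi-polynomial in $m_1$ and $m$ respectively.

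## 1 Introduction

In a broadcast channel [Cov72], a single input produces an output at each of two receivers, and each receiver must recover its own message. The coding problem asks for the code with the largest probability that both succeed, given the channel and the numbers $k_1,k_2$ of messages.

With one receiver, this problem is well understood. Barman and Fawzi [BF18] proved that the optimal polynomial-time ratio is $1-e^{-1}$ unless $\mathrm P=\mathrm{NP}$. The linear program describing non-signaling assisted codes attains this ratio.

Fawzi and Fermé [FF23] began the algorithmic study of two receivers. They gave a constant-ratio algorithm for deterministic channels. For noisy channels, they observed that the problem becomes a social welfare problem when $k_2$ equals the number of outputs of the second receiver. We call this the *social welfare case*. Adapting [MSV08], they proved that a ratio $m_1^{-1/2+\varepsilon}$ then requires exponentially many value queries, while $\Omega(m_1^{-1/2})$ is achievable [DS06].

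They also pointed out that their instances become easy once the channel can be read, and they asked whether constant ratios are NP-hard. Their other main question, whether non-signaling assistance can enlarge the capacity region, has since been answered positively by Yao and Jafar [YJ25]; see also [YJ26]. For explicitly given channels, we know of no published hardness result beyond the factor $1-e^{-1}$ inherited from [BF18]. This leaves two questions. Is the loss really polynomial in the number of outputs? Do value queries predict its exponent?

**Contributions.** Let $m_1$ be the size of the first output alphabet, and let $m$ be the size of the larger one. Our ratios are listed below. The algorithms are unconditional (Theorem 3.1). The lower bounds (Theorems 4.1 and 4.2) assume randomized Almost-ETH, which is Hypothesis 2.2.

| Instances | Achieved | Ruled out |
|---|---|---|
| Social welfare case | $\Omega(m_1^{-1/3})$ | $m_1^{-1/3+\varepsilon}$ |
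| Outputs independent given the input | $\Omega(m^{-1/2}/\log m)$ | $m^{-1/2}\log^{25}m$ |
| Optimal success probability at least $1/2$ | $\Omega(m^{-1/2}/\log^2 m)$ | $m^{-1/2}\log^{25}m$ |
| All instances | $\Omega(m^{-3/5})$ | $m^{-1/2}\log^{25}m$ |

The bound of [FF23] can therefore be beaten by a polynomial factor on its own subproblem. Under the hypothesis, the first three exponents are optimal. We do not determine the exponent in the last row. We also show that in the social welfare case, the non-signaling program is polynomially less accurate than our algorithm in the worst case (Proposition 5.1).

Several ingredients come from earlier work.

- The price updates in our algorithm follow [DNS10]. Balancing three algorithms to obtain a cube root is familiar from label cover [CHK11].
- Our first reduction uses random blocks of clauses, as in [AIM14, DM18], and the container argument of Kleitman and Winston [KW82].
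- Our second reduction adapts Manurangsi's graph of partial assignments and his count of its bicliques [Man26], and subsamples the graph as in [C+17]. A density gap similar to the one we need was obtained in [MRS21] from a planted clique hypothesis.

**Organization.** Section 2 contains the definitions and the results we quote. Section 3 presents the algorithm, and Section 4 proves the lower bounds. Section 5 compares the algorithm with non-signaling assistance.

## 2 Preliminaries

Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. For a function $a$ and a set $R$, we write $a(R)=\sum_{y\in R}a(y)$. A maximum over the empty set is $0$.

### 2.1 Broadcast Channel Coding

A broadcast channel is a conditional distribution $W(y,z|x)$ with $x\in\mathcal X$, $y\in\mathcal Y_1$ and $z\in\mathcal Y_2$. Its marginals are $W_1$ and $W_2$. It has *independent outputs* if $W(y,z|x)=W_1(y|x)W_2(z|x)$. It is *semi-deterministic* if $z$ is a function of $x$. We put $m_1=|\mathcal Y_1|$ and $m=\max(|\mathcal Y_1|,|\mathcal Y_2|)\ge2$. Polynomial time always refers to the size of the table of $W$.

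The decoders are partitions $(P_i)_{i\in[k_1]}$ of $\mathcal Y_1$ and $(Q_j)_{j\in[k_2]}$ of $\mathcal Y_2$, with empty parts allowed. Their *value* is
$$\sum_{i,j}\max_x W(P_i\times Q_j|x).$$
The best encoder picks the maximizing inputs, and its success probability is the value divided by $k_1k_2$. Every value is at least $1$. We write $\mathrm{OPT}$ for the largest value, and $\mathrm S=\mathrm S(W,k_1,k_2)=\mathrm{OPT}/(k_1k_2)$.

Splitting a part never decreases the value. Hence, in the social welfare case $k_2=|\mathcal Y_2|$, we may take the $Q_j$ to be singletons.

Let $F_1$ be the maximum of $\sum_i\max_xW_1(P_i|x)$ over partitions into $k_1$ parts, and define $F_2$ likewise. These are point-to-point coding problems.

**Proposition 2.1** ([BF18]). For $b=1,2$, a partition achieving at least $(1-e^{-1})F_b$ can be found in polynomial time.

### 2.2 The Complexity Assumption

**Hypothesis 2.2** (Randomized Almost-ETH). For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT on formulas with $N$ clauses in time $O(2^{N^{1-\gamma}})$.

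This is the randomized version of the hypothesis in [Man26, Hypothesis 3 and Lemma 4]. As reported there, the original Exponential Time Hypothesis has been refuted. The refuting algorithm runs in time $2^{n^{1-o(1)}}$, which is compatible with Hypothesis 2.2.

**Proposition 2.3** ([Din07]; see [Man26, Theorem 6]). There are constants $\varepsilon_0>0$ and $d$, and a polynomial-time reduction from 3SAT to 3SAT, with the following properties. The number of clauses grows by at most a polylogarithmic factor, and each variable of the output occurs in at most $d$ clauses. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become *far*: every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

Under Hypothesis 2.2, satisfiable and far formulas of this kind cannot be distinguished in randomized time $2^{O(N^{1-\gamma})}$, for any $\gamma>0$.

### 2.3 Regular Subgraphs

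**Proposition 2.4** ([Pyb85]; see [CJMM24] for sharper bounds). A graph on $n$ vertices with no $r$-regular subgraph has $O(r^2n\log n)$ edges, where the implied constant is absolute.

Let $\Gamma$ be a graph, possibly with loops, with positive vertex weights $\mu$. For a graph $\Theta$, let $\hom(\Theta)$ be the sum of $\prod_{v\in V(\Theta)}\mu(\psi(v))$ over all homomorphisms $\psi:\Theta\to\Gamma$.

**Proposition 2.5** ([GT04, Proposition 1.5]). If $\Theta$ is $r$-regular and bipartite with $q$ vertices on each side, then $\hom(\Theta)\le\hom(K_{r,r})^{q/r}$.

## 3 Approximation Algorithm for Broadcast Channel Coding

**Theorem 3.1.** There is a randomized polynomial-time algorithm that outputs a code whose expected success probability is at least:

1. $\Omega(m_1^{-1/3})\cdot\mathrm S$, if $k_2=|\mathcal Y_2|$;
2. $\Omega(m^{-3/5})\cdot\mathrm S$, for every channel;
3. $\Omega(m^{-1/2}/\log m)\cdot\mathrm S$, if $W$ has independent outputs;
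4. $\Omega(m^{-1/2}/\log^2m)\cdot\mathrm S^2$, for every channel.

The idea is that the output distribution of a single input suggests a decoding set. Value queries hide these suggestions. If none of them is useful, we show that a random code or a single-user code already does well.

We assume $k_b\le|\mathcal Y_b|$. Lowering $k_b$ to $|\mathcal Y_b|$ preserves $\mathrm{OPT}$ and increases $\mathrm S$, so this loses nothing.

### 3.1 Description of the Algorithm

For $R\subseteq\mathcal Y_1$, define
$$f(R)=\max_{J\subseteq\mathcal Y_2,\ |J|=k_2}\ \sum_{z\in J}\max_xW(R\times\{z\}|x).$$
This function is monotone and can be computed by sorting. If $J$ and $(x_z)_{z\in J}$ attain the maxima, put $\ell_R(y)=\sum_{z\in J}W(y,z|x_z)$. Then $\ell_R(R)=f(R)$, and $\ell_R(R')\le f(R')$ for every $R'$.

Let $\Phi$ be the following set of distributions on $\mathcal Y_1$: all $W_1(\cdot|x)$, and all $W(\cdot,z|x)/W_2(z|x)$ with $W_2(z|x)>0$.

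The *greedy procedure with budget $B$* starts with prices $p(y)=0$. In each round $t=1,\dots,k_1$, it does the following.

1. Among the candidate sets $\{y:p(y)\le B\phi(y)\}$ for $\phi\in\Phi$, choose a set $R_t$ maximizing $f$.
2. Replace $p$ by the pointwise maximum of $p$ and $\ell_{R_t}$.

At the end, each $y$ is placed in a part $t$ such that $p(y)=\ell_{R_t}(y)$. The sum of $f$ over the resulting parts is then at least the final total price $p(\mathcal Y_1)$.

A *random partition* assigns each output an independent uniform part. The algorithm returns the best of the following codes.

- The partition of Proposition 2.1 for one receiver, with a single nonempty part for the other receiver.
- Random partitions for both receivers.
- For each power of two $B\in[1/(36m^2),m^2]$, the greedy partition of $\mathcal Y_1$ with a random partition of $\mathcal Y_2$.
- The same greedy codes with the receivers exchanged.

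Let $\Lambda\ge1$ be the largest of the expected values of these codes. The output has expected value at least $\Lambda$. Proposition 2.1 gives
$$F_1,F_2\le2\Lambda.\tag{1}$$

Consider a set $J$ of size $k_2$ and a random partition of $\mathcal Y_2$. Each $z\in J$ shares its part with no other element of $J$ with probability $(1-1/k_2)^{k_2-1}\ge1/e$. Applying this to the maximizing set $J$ of each greedy part shows that, for every budget used, the final prices satisfy
$$p(\mathcal Y_1)\le e\Lambda.\tag{2}$$

### 3.2 Analysis of the Greedy Procedure

**Proposition 3.2.** Let $(P_i)_{i\in[k_1]}$ be a partition of $\mathcal Y_1$, and let $a_{ij}:P_i\to\mathbb R_+$, where $j$ ranges over any finite set. Suppose that for every $i$:

- (a) $\sum_ja_{ij}(R)\le f(R)$ for all $R\subseteq P_i$;
- (b) $a_{ij}\le c_{ij}\phi_{ij}$ on $P_i$, for some $\phi_{ij}\in\Phi$ and $c_{ij}\ge0$ with $\sum_jc_{ij}\le F$.

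Then $T=\sum_{i,j}a_{ij}(P_i)$ and $G=\sum_{i,j}\max_{y\in P_i}a_{ij}(y)$ satisfy
$$T^3\le300\,m_1FG\Lambda.$$

*Proof.* We have $G\le T\le m_1G$. Moreover, $T\le k_1k_2$ by (a) and $T\le k_1F$ by (b). If $T\le1/k_1$, then $T^3\le m_1FG$ and we are done. Otherwise, the algorithm uses a budget $B$ with
$$\frac{T^2}{36m_1G}\le B\le\frac{T^2}{18m_1G}.$$
Let $p$ be the final prices for this budget. We show that $p(\mathcal Y_1)\ge TB/(3F)$. Together with (2), this proves the claim, since $108e<300$.

Put $w(y)=\sum_ja_{ij}(y)$ for $y\in P_i$, and $w_0=T/(3m_1)$. Define
$$R_{ij}=\{y\in P_i:\ w(y)\ge w_0\text{ and }p(y)\le B\phi_{ij}(y)\}.$$

Suppose first that some $R_{ij}$ has at least $2B/w_0$ elements. Then $f(R_{ij})\ge2B$ by (a). Prices only increase, so in every round the candidate set of $\phi_{ij}$ contains $R_{ij}$. Hence $f(R_t)\ge2B$ for all $t$. Every candidate set has current total price at most $B$, so each round raises the total price by at least $B$. This gives $p(\mathcal Y_1)\ge k_1B\ge TB/F$.

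Suppose now that every $R_{ij}$ has fewer than $2B/w_0$ elements. We split the terms $a_{ij}(y)$ of $T$ into three groups.

- The terms with $w(y)<w_0$ sum to at most $m_1w_0=T/3$.
- The terms with $y\in R_{ij}$ sum to at most $2BG/w_0\le T/3$.
- Every other term is at most $c_{ij}p(y)/B$ by (b). The $P_i$ are disjoint, so these terms sum to at most $Fp(\mathcal Y_1)/B$.

Therefore $Fp(\mathcal Y_1)/B\ge T/3$. ∎

### 3.3 Proof of Theorem 3.1

Fix optimal partitions $(P_i),(Q_j)$ and optimal inputs $x_{ij}$. Write $W^{ij}=W(\cdot,\cdot|x_{ij})$, with marginals $W_1^{ij}$ and $W_2^{ij}$. Choosing one element of each nonempty $Q_j$ in the definition of $f$ gives, for all $i$ and $R$,
$$f(R)\ge\sum_j\max_{z\in Q_j}W^{ij}(R\times\{z\}).\tag{3}$$

**Parts 1 and 2.** Let $G_0=\sum_{i,j}\max_{(y,z)\in P_i\times Q_j}W^{ij}(y,z)$. We first show that $G_0\le4\Lambda$.

Select a maximizing pair in each nonempty cell $P_i\times Q_j$. At most $k_2$ selected pairs share a given $y$, at most $k_1$ share a given $z$, and there are at most $k_1k_2$ in total. Now take random partitions on both sides. For a selected pair, let $X$ be the number of selected pairs in its new cell. Then
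$$\mathbb E[X]\le1+\frac{k_2}{k_2}+\frac{k_1}{k_1}+\frac{k_1k_2}{k_1k_2}=4,$$
so $\mathbb E[1/X]\ge1/4$. Each new cell contributes at least the average weight of its selected pairs. The expected value of this code is thus at least $G_0/4$.

For $q\ge1$, let $V_q$ be the contribution to $\mathrm{OPT}$ of the cells with $|Q_j|\le q$. We apply Proposition 3.2 with the second index ranging over the elements $z$ of these parts. For $z\in Q_j$, set
$$a_{iz}(y)=W^{ij}(y,z)/q,\qquad c_{iz}=W_2^{ij}(z)/q.$$
Condition (a) follows from (3). Condition (b) holds with $F=F_2/q$, using the conditional distributions in $\Phi$. Also $T=V_q/q$ and $G\le G_0$. With (1), we obtain
$$V_q=O\big((m_1q^2)^{1/3}\big)\Lambda.$$

In the social welfare case, the $Q_j$ are singletons and $V_1=\mathrm{OPT}$. This proves part 1.

In general, at most $m/q$ parts $Q_j$ have more than $q$ elements, and each contributes at most $F_1\le2\Lambda$. Taking $q=m^{2/5}$ gives $\mathrm{OPT}=O(m^{3/5})\Lambda$, which is part 2.

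**Part 3.** Cell $(i,j)$ contributes $\pi_{ij}\rho_{ij}$, where $\pi_{ij}=W_1^{ij}(P_i)$ and $\rho_{ij}=W_2^{ij}(Q_j)$. When this contribution is positive, put
$$\hat\pi_{ij}=\max_{y\in P_i}\frac{W_1^{ij}(y)}{\pi_{ij}},\qquad\hat\rho_{ij}=\max_{z\in Q_j}\frac{W_2^{ij}(z)}{\rho_{ij}}.$$
Both numbers lie in $[1/m,1]$. After exchanging the receivers if necessary, the cells with $\hat\pi_{ij}\le\hat\rho_{ij}$ carry at least half of $\mathrm{OPT}$. For some $\theta>0$, those that also satisfy $\theta\le\hat\rho_{ij}\le2\theta$ carry a total $V=\Omega(\mathrm{OPT}/\log m)$.

Set $a_{ij}=\theta\rho_{ij}W_1^{ij}$ on these cells and $a_{ij}=0$ on the others. Condition (a) follows from (3) and independence. Condition (b) holds with $F=\theta F_2$. Moreover, $T=\theta V$ and $G\le2\theta^2V$. Proposition 3.2 gives $V^2\le600\,mF_2\Lambda$, and so $V=O(\sqrt m)\Lambda$.

**Part 4.** Each pair $(y,z)\in P_i\times Q_j$ contributes $W^{ij}(y,z)$ to $\mathrm{OPT}$. After exchanging the receivers if necessary, the pairs with $W_1^{ij}(y)\le W_2^{ij}(z)$ carry at least half of $\mathrm{OPT}$. The pairs with $W_1^{ij}(y)<1/(4m^2)$ carry at most $1/4\le\mathrm{OPT}/4$. Hence, for some $\theta>0$, the set $E$ of pairs with
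$$\theta\le W_1^{ij}(y)\le2\theta\quad\text{and}\quad W_2^{ij}(z)\ge\theta$$
carries a total $V=\Omega(\mathrm{OPT}/\log m)$. Set
$$a_{ij}(y)=\theta\sum_{z\in Q_j:\,(y,z)\in E}W^{ij}(y,z).$$

At most $1/\theta$ values of $z$ have $W_2^{ij}(z)\ge\theta$, so (3) implies (a). Since $a_{ij}\le\theta W_1^{ij}$, condition (b) holds with $F=\theta k_2$. Also $T=\theta V$ and $G\le2\theta^2k_1k_2$. Proposition 3.2 gives $V^3\le600\,mk_1k_2^2\Lambda$.

Multiplying by $V\le k_1F_2\le2k_1\Lambda$ yields $V^4\le1200\,m(k_1k_2\Lambda)^2$. Therefore $\Lambda/(k_1k_2)=\Omega\big(\mathrm S^2/(\sqrt m\log^2m)\big)$. ∎

## 4 Hardness of Approximation for Explicit Channels

The next two theorems concern bounded-error randomized polynomial-time algorithms and sufficiently large output alphabets.

**Theorem 4.1.** Assume Hypothesis 2.2 and fix $0<\varepsilon<1/3$. For semi-deterministic channels with $k_2=|\mathcal Y_2|$, no such algorithm distinguishes
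$$\mathrm S\ge1-\varepsilon\qquad\text{from}\qquad\mathrm S\le m_1^{-1/3+\varepsilon}.$$

**Theorem 4.2.** Assume Hypothesis 2.2 and fix $0<\varepsilon<1$. For channels with independent outputs and $|\mathcal Y_1|=|\mathcal Y_2|=m$, no such algorithm distinguishes
$$\mathrm S\ge1-\varepsilon\qquad\text{from}\qquad\mathrm S\le m^{-1/2}\log^{24}m.$$

The success probability of a code can be computed exactly, and repetition turns an expected ratio into half that ratio with high probability. The two theorems therefore give the last column of the table in Section 1.

Both proofs start from a formula as in Proposition 2.3, with $N$ clauses and $n$ variables, where $N/d\le n\le3N$. We take $N$ large and put
$$\alpha=1/\lceil N^{1/10}\rceil.$$
We build a channel whose outputs describe parts of an assignment, and then hash these outputs into a small alphabet.

### 4.1 Hashing the Outputs

Let $\mathcal A$ be a nonempty family of $s$-element subsets of a finite set of *items*. Let $H$ be a uniformly random map from the items to $[M]$, with $M\ge2$. For $A\in\mathcal A$, let $H_A$ be the distribution of the image of a uniform element of $A$.

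The next result says that a decoding set behaves like a short list of items, although its preimage may be very large.

**Proposition 4.3.** With probability at least $1-2/M^2$, every $P\subseteq[M]$ admits a set $Z_P\subseteq H^{-1}(P)$ of at most $6|P|\log M$ items such that, for all $A\in\mathcal A$,
$$H_A(P)\le\frac{|A\cap Z_P|}{s}+\frac{4|P|}{M}+\frac{2\log(2|\mathcal A|)}{s}.$$

*Proof.* We may assume $P\ne\emptyset$. Put $\tau=4s|P|/M+2\log(2|\mathcal A|)$. For a subfamily of $t\ge1$ sets, let $X$ count the items of their union that are mapped into $P$. This variable is binomial with mean at most $ts|P|/M$, so $\mathbb E[2^X]\le2^{2ts|P|/M}$. Markov's inequality gives
$$\mathbb P\big(X>t\tau/2+3|P|\log M\big)\le(2|\mathcal A|)^{-t}M^{-3|P|}.$$
These bounds sum to at most $2/M^2$ over all subfamilies and all $P$. Assume that none of these events occurs.

For each $P$, choose a possibly empty subfamily maximizing $X-t\tau$, and let $Z_P$ be the set of items counted by $X$. The maximum is nonnegative, so $t\tau\le X$. It follows that $X\le6|P|\log M$. Adding a set $A$ to the subfamily cannot increase $X-t\tau$, so at most $\tau$ items of $A\setminus Z_P$ are mapped into $P$. ∎

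### 4.2 The Social Welfare Case

Draw $b=\alpha^{-2}$ *blocks* $D_1,\dots,D_b$, placing each clause in each block independently with probability $\alpha$. Let $V_a$ be the set of variables occurring in $D_a$. With probability $1-o(1)$, all $a\ne a'$ satisfy
$$|D_a|\le2\alpha N,\qquad|V_a\cap V_{a'}|\le4d^2\alpha^2N,\qquad\sum_c(\mathbf 1_{c\in D_a}-\alpha)(\mathbf 1_{c\in D_{a'}}-\alpha)\le N^{0.6},\tag{4}$$
where $c$ ranges over the clauses.

Indeed, the three expectations are $\alpha N$, at most $3d^2\alpha^2N$, and $0$. Each quantity depends on at most $2N$ independent bits, and each bit changes it by at most $3$. By the bounded differences inequality, it exceeds its mean by $N^{0.6}$ with probability $e^{-\Omega(N^{0.2})}$. We assume (4) from now on.

A *label* is a block index $a$ together with an assignment to $V_a$ that satisfies $D_a$. Two labels *conflict* if they disagree on a variable. A set of labels is *consistent* if no two of them conflict. In particular, the labels of a consistent set lie on distinct blocks.

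**Proposition 4.4.** Suppose the formula is far, and put $\beta=\varepsilon_0/(144d)$ and $\delta=\varepsilon_0/(96d^3)$. Let $\mathcal L$ be a nonempty set of labels with at most $\beta\alpha|\mathcal L|$ labels on each block. Then some label of $\mathcal L$ conflicts with at least $\delta|\mathcal L|$ labels of $\mathcal L$.

*Proof.* Let $\nu_a$ be the fraction of $\mathcal L$ on block $a$, so that $\sum_a\nu_a^2\le\beta\alpha$. Put $w_c=\sum_a\nu_a\mathbf 1_{c\in D_a}$. By (4), $\sum_c(\mathbf 1_{c\in D_a}-\alpha)^2\le3\alpha N$. Expanding the square and using (4) again gives
$$\sum_c(w_c-\alpha)^2\le3\beta\alpha^2N+N^{0.6}\le4\beta\alpha^2N.$$

Let $\sigma$ give each variable the value it receives most often in $\mathcal L$. Let $\kappa_v$ be the fraction of $\mathcal L$ that gives $v$ the other value. Since $w_c^2\ge\alpha^2/2-(w_c-\alpha)^2$, we have
$$\sum_{c\text{ violated by }\sigma}w_c^2\ge(\varepsilon_0/2-4\beta)\alpha^2N\ge\varepsilon_0\alpha^2N/4.$$

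If $\sigma$ violates $c$, every label whose block contains $c$ differs from $\sigma$ on a variable of $c$. Thus $w_c\le\sum_{v\in c}\kappa_v$, and so $w_c^2\le3\sum_{v\in c}\kappa_v^2$. It follows that
$$\sum_v\kappa_v^2\ge\frac{\varepsilon_0\alpha^2N}{12d}.$$

Draw two independent uniform labels from $\mathcal L$, and let $\chi$ be the probability that they conflict. The expected number of variables on which they disagree is at least $\sum_v\kappa_v^2$. Separating equal and distinct blocks, (4) shows that it is at most
$$\beta\alpha\cdot6\alpha N+\chi\cdot4d^2\alpha^2N.$$
Hence $\chi\ge\delta$. ∎

**Proposition 4.5.** Suppose the formula is far, and let $\mathcal L$ be a set of at most $L$ labels, with $L\ge2$. There are $2^{O(\log^2L)}$ sets $C\subseteq[b]$, each of size $O(\alpha^{-1}\log L)$, such that every consistent $I\subseteq\mathcal L$ has all its blocks in one of them.

*Proof.* Fix an order on the blocks and on the labels. Given $I$, start with $\mathcal L'=\mathcal L$ and $C=\emptyset$. Repeat the following until $\mathcal L'$ is empty.

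1. If some block carries more than $\beta\alpha|\mathcal L'|$ labels of $\mathcal L'$, add the first such block to $C$ and delete its labels.
2. Otherwise, take the first label $u$ given by Proposition 4.4 for $\mathcal L'$, and delete it. If $u\in I$, also *record* $u$, add its block to $C$, and delete all labels conflicting with $u$.

A label of $I$ is deleted only when its block enters $C$. Each step of the first kind removes at least a $\beta\alpha$ fraction of $\mathcal L'$, so there are $O(\alpha^{-1}\log L)$ such steps. Each recording removes at least a $\delta$ fraction, so $O(\log L)$ labels are recorded.

The set of recorded labels determines the whole run, and hence determines $C$. There are $2^{O(\log^2L)}$ possibilities for this set. ∎

*Proof of Theorem 4.1.* Put $\gamma=\varepsilon/20$ and
$$g=\lceil N^\gamma\rceil,\quad t=\lceil N^{3\gamma}\rceil,\quad h=\lceil N^{1/10-2\gamma}\rceil,\quad s=k_1=h^g,\quad m_1=Nk_1b^g.$$

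**The channel.** An item consists of an element of $[k_1]$ and a $g$-tuple of labels. An input is a pair $x=(i,I)$, where $i\in[k_1]$ and $I$ is a consistent set of $h$ labels. If there is no input, the formula is unsatisfiable and we reject.

To $x$ we associate the set $A_x=\{i\}\times I^g$ of $s$ items, and the set $z(x)$ of blocks of $I$. Let $\mathcal Y_1=[m_1]$, let $\mathcal Y_2$ consist of the $h$-element subsets of $[b]$, and put $k_2=|\mathcal Y_2|$. With $H$ a random map from the items to $[m_1]$, define
$$W(y,z|x)=H_{A_x}(y)\,\mathbf 1_{z=z(x)}.$$
There are at most $b\,2^{6\alpha N}$ labels, and $g\le h$. The table can therefore be built in time $2^{O(\alpha Nh)}=2^{O(N^{1-2\gamma})}$.

**Satisfiable formulas.** A satisfying assignment gives a label $u_a$ on each block $a$. Encode the messages $(i,z)$ by $(i,\{u_a:a\in z\})$. The second receiver sees its message directly.

This code uses only items of $[k_1]\times\{u_1,\dots,u_b\}^g$, a set of size $m_1/N$. The first receiver recovers $i$ unless the transmitted item has the same image as another item of this set. Averaged over $H$, the error probability is at most $1/N$. Thus $\mathrm S\ge1-\varepsilon$ with probability $1-o(1)$.

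**Far formulas.** Assume the conclusion of Proposition 4.3 for the family $\{A_x\}$. Fix $P\subseteq\mathcal Y_1$, and let $\mathcal L$ be the set of labels occurring in $Z_P$. Its size is at most $L=6gm_1\log m_1$, and $\log L=O(N^\gamma\log N)$.

Let $z\in\mathcal Y_2$ be uniform. Each set $C$ of Proposition 4.5 satisfies $|C|h/b=O(N^{-\gamma}\log N)$, so
$$\mathbb P(|z\cap C|\ge t)\le(|C|h/b)^t\le2^{-t}.$$
The probability that this happens for some $C$ is at most $2^{-t+O(N^{2\gamma}\log^2N)}\le1/s$.

For every other $z$, each input $x=(i,I)$ with $z(x)=z$ has $|I\cap\mathcal L|<t$. Consequently $|A_x\cap Z_P|\le t^g$. Proposition 4.3 now gives
$$\mathbb E_z\Big[\max_xW(P\times\{z\}|x)\Big]\le\frac{1+t^g+2\log(2|\mathcal X|)}{s}+\frac{4|P|}{m_1}.$$

Average this inequality over the $k_1=s$ parts of an optimal partition. Since $\log|\mathcal X|\le N=o(t^g)$, we get
$$\mathrm S\le\frac{5+t^g+2\log(2|\mathcal X|)}{s}\le2(t/h)^g.$$
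Finally, $\log m_1=(3/10-2\gamma+o(1))\,g\log N$, so
$$\frac{\log(1/\mathrm S)}{\log m_1}\ge\frac{1/10-5\gamma}{3/10}-o(1)\ge\frac13-\varepsilon.$$

A polynomial-time distinguisher would thus separate satisfiable from far formulas in time $2^{O(N^{1-2\gamma})}$, contradicting Hypothesis 2.2. ∎

### 4.3 Channels with Independent Outputs

We view a partial assignment as a set of literals. Let $\mathcal U$ be the set of partial assignments that assign at most $2\alpha n$ variables and falsify no clause. Then $|\mathcal U|\le2^{O(N^{0.9}\log N)}$. Let $\Gamma$ be the graph on $\mathcal U$, with loops, in which two partial assignments are adjacent if they agree on their common variables. Give it the weights
$$\mu(u)=\alpha^{|u|}(1-\alpha)^{n-|u|}.$$

Put
$$k=2^{1/\alpha},\qquad m=Nk^2,\qquad K=\lceil6m\log m/k\rceil=O(N^{1.1}k).$$
Draw two independent sets $U_1,U_2\subseteq\mathcal U$, including each $u$ independently with probability $2k\mu(u)$. This number is less than $1$, because $\mu(u)\le e^{-\alpha n}$. Let $\mathcal X\subseteq U_1\times U_2$ be the set of adjacent pairs, viewed also as a bipartite graph.

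**Proposition 4.6.** If the formula is far, then with probability $1-o(1)$, every subgraph of $\mathcal X$ with at most $K$ vertices on each side has $O(N^{0.7}K)$ edges.

*Proof.* Put $\eta=\varepsilon_0\alpha^3N/(3d)=\Theta(N^{0.7})$. For a set $A$ of literals, let $\mu[A]$ be the total weight of the $u\in\mathcal U$ contained in $A$. Following [Man26, Lemma 9], we first show that
$$\mu[A]\,\mu[B]\le e^{-\eta}\quad\text{if no literal of $A$ has its negation in $B$.}\tag{5}$$

Let $a_v$ and $b_v$ count the literals of the variable $v$ in $A$ and in $B$. Then $a_v+b_v\le2$. Call $v$ *settled* if $a_v=b_v=1$; the two literals are then equal. If we sum over all partial assignments instead of $\mathcal U$, the product in (5) factorizes over the variables. The factor of $v$ is
$$(1-\alpha+\alpha a_v)(1-\alpha+\alpha b_v).$$
It equals $1$ if $v$ is settled, and it is at most $1-\alpha^2$ otherwise.

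Extend the settled literals to a full assignment. Among the clauses it violates, select at least $\varepsilon_0N/(3d)$ with pairwise disjoint variables. Bound $\mu[A]$ and $\mu[B]$ by summing over the partial assignments that falsify no selected clause. The product now factorizes over the selected clauses and the remaining variables.

A selected clause with an unsettled variable contributes at most $1-\alpha^2$. A selected clause whose variables are all settled contributes at most $1-\alpha^3$, because those variables cannot all be assigned. Each remaining variable contributes at most $1$. This proves (5).

Take $r=\lceil6n/\eta\rceil=O(N^{0.3})$. In a homomorphism from $K_{r,r}$ to $\Gamma$, the unions $A$ and $B$ of the images of the two sides satisfy the condition in (5). There are at most $16^n$ such pairs, so
$$\hom(K_{r,r})\le16^ne^{-\eta r}\le e^{-\eta r/2}.$$

By Proposition 2.5, every $r$-regular bipartite graph $\Theta$ with $q$ vertices on each side has $\hom(\Theta)\le e^{-\eta q/2}$. The expected number of its side-preserving embeddings in $\mathcal X$ is at most $(2k)^{2q}\hom(\Theta)$. For $q\le K$, there are at most $K^{rq}$ such graphs. The probability that any of them appears is therefore at most
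$$\sum_{q\ge1}\big(4k^2K^re^{-\eta/2}\big)^q=o(1),$$
since $r\log K=O(N^{0.4})$.

When none appears, Proposition 2.4 bounds the number of edges by $O(r^2K\log K)=O(N^{0.7}K)$. ∎

*Proof of Theorem 4.2.* We construct the channel and then treat the two kinds of formulas.

**The channel.** The input set is $\mathcal X$, and we reject if it is empty. The items are the elements of $\mathcal U\times[k]$, and $A_u=\{u\}\times[k]$. With $H$ a random map from the items to $[m]$, define
$$W(y,z|u,v)=H_{A_u}(y)\,H_{A_v}(z),\qquad k_1=k_2=k.$$
The table can be built in time $2^{O(N^{0.9}\log N)}$.

**Satisfiable formulas.** The subsets of a satisfying assignment have total weight $1$. Those of size at most $2\alpha n$ have total weight $1-o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ each of $U_1,U_2$ contains $k$ of them, say $u_1,\dots,u_k$ and $v_1,\dots,v_k$.

Encode $(i,j)$ by $(u_i,v_j)\in\mathcal X$. The code uses $k^2=m/N$ items for each receiver. As before, its error probability averaged over $H$ is at most $2/N$. Thus $\mathrm S\ge1-\varepsilon$ with probability $1-o(1)$.

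**Far formulas.** Assume the conclusions of Propositions 4.3 and 4.6. Given partitions $(P_i)$ and $(Q_j)$, put
$$\xi_i(u)=\frac{|A_u\cap Z_{P_i}|}{k},\qquad\xi=\sum_i\xi_i,\qquad e_i=\frac{4|P_i|}{m}+\frac{2\log(2|\mathcal U|)}{k}.$$
Define $\zeta_j$, $\zeta$ and $e'_j$ in the same way from the $Q_j$.

The sets $Z_{P_i}$ are disjoint, and so are the sets $A_u$. Hence $0\le\xi\le1$ and $\sum_u\xi(u)\le K$. Also $\sum_ie_i\le N$. The same bounds hold for $\zeta$ and the $e'_j$.

Since probabilities are at most $1$, Proposition 4.3 gives
$$W(P_i\times Q_j|u,v)\le\xi_i(u)\zeta_j(v)+e_i+e'_j.$$
Bounding the maximum of the first term by its sum over inputs, the value of the partitions is at most
$$\sum_{(u,v)\in\mathcal X}\xi(u)\zeta(v)+2kN.$$

The sum is bilinear in $\xi$ and $\zeta$. Under the constraints above, it is maximized by indicator functions of sets of size at most $K$. By Proposition 4.6, it is $O(N^{0.7}K)=O(N^{1.8}k)$. Using $\log m\ge N^{0.1}$, we conclude that
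$$\mathrm S=O(N^{1.8}/k)=O(N^{2.3}/\sqrt m)\le m^{-1/2}\log^{24}m.$$
A polynomial-time distinguisher would again contradict Hypothesis 2.2. ∎

### 4.4 Limitations of the Reductions

The tables constructed above have size quasi-polynomial in $m_1$ for Theorem 4.1, and in $m$ for Theorem 4.2. The gaps are thus polynomial in the number of outputs, which is the parameter used in [FF23] and in Theorem 3.1. They are not polynomial in the size of the table. The reductions take superpolynomial time, so they do not prove NP-hardness.

## 5 Comparison with Non-Signaling Assistance

By [FF23, Proposition 4.3], the non-signaling assisted success probability $\mathrm S^{\mathrm{NS}}$ is the maximum of
$$\frac1{k_1k_2}\sum_{x,y,z}W(y,z|x)\,r_{x,y,z}$$
subject to
$$\sum_xr_{x,y,z}=1,\quad\sum_xr^1_{x,y}=k_2,\quad\sum_xr^2_{x,z}=k_1,\quad\sum_xp_x=k_1k_2,$$
$$0\le r_{x,y,z}\le r^1_{x,y},r^2_{x,z}\le p_x,\qquad p_x-r^1_{x,y}-r^2_{x,z}+r_{x,y,z}\ge0.$$

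For one receiver, the corresponding program attains the optimal polynomial-time ratio. In the social welfare case it does not reach the ratio of Theorem 3.1.

**Proposition 5.1.** For every $k\ge2$, there is a semi-deterministic channel with $m_1=k^2$, $k_1=k$ and $k_2=|\mathcal Y_2|$ such that
$$\mathrm S^{\mathrm{NS}}=1\qquad\text{and}\qquad\mathrm S\le\frac{\log k+2}{k}.$$

*Proof.* Let $\mathcal Y_2$ be the set of partitions of $[k^2]$ into $k$ parts of size $k$. An input is a pair $x=(z_x,A_x)$, where $A_x$ is a part of $z_x$. The first output is uniform in $A_x$, and the second output is $z_x$.

Take $p_x=1$, $r^1_{x,y}=\mathbf 1_{y\in A_x}$, $r^2_{x,z}=\mathbf 1_{z=z_x}$ and $r_{x,y,z}=r^1_{x,y}r^2_{x,z}$. Each $y$ lies in exactly one part of each partition, so this solution is feasible. Its objective value is $1$.

Now fix $P\subseteq[k^2]$. A uniform $k$-element set $A$ satisfies
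$$\mathbb E\big[2^{|A\cap P|}\big]=\sum_{R\subseteq P}\mathbb P(R\subseteq A)\le(1+1/k)^{|P|}.$$
For a uniform partition $z$, Jensen's inequality then gives
$$\mathbb E\Big[\max_{A\in z}|A\cap P|\Big]\le\log k+\frac{2|P|}{k}.$$
Divide by $k$ and average over the $k$ parts of an optimal decoder. ∎

## 6 Conclusion

Reading the channel improves the approximation exponent of the social welfare case from $1/2$ to $1/3$. Under randomized Almost-ETH, no further improvement of this exponent is possible. Under the same hypothesis, the exponent for arbitrary numbers of messages is exactly $1/2$ when the outputs are independent or the optimal success probability is bounded below by a constant.

For unrestricted channels, our bounds place the exponent between $1/2$ and $3/5$. Any instance that is polynomially harder than those of Theorem 4.2 must have correlated outputs and a polynomially small optimal success probability. It also remains open whether our lower bounds hold for channels of size polynomial in the number of outputs, or under a weaker assumption.
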